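\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\vc}[1]{\mathbf{#1}}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\title{How many minimal CP factorizations\\ can a completely positive matrix have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

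\begin{document}
\maketitle

\begin{abstract}
\noindent A factorization $A=BB^T$ with $B$ nonnegative is a CP factorization, and it is minimal if $B$ has as few columns as possible. We prove that the largest finite number of minimal CP factorizations of an $n\times n$ matrix is $2^{\Theta(n^3)}$. For large $n$, every positive integer up to $2^{(n/12)^3}$ is the exact number for some matrix in the interior of the completely positive cone. For matrices whose graph has clique number at most $\omega$, where $3\le\omega=o(n)$, we find the logarithm of the largest finite number asymptotically. The results on the interior come from a general theorem: the space of minimal CP factorizations of any completely positive matrix of order $n$ is homeomorphic to that of an interior matrix of order $n+O(\sqrt n)$. This answers a question of Shaked-Monderer. Up to homeomorphism, every nonempty compact semialgebraic set is such a space.
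\end{abstract}

\section{Introduction}

A real matrix $A$ is \emph{completely positive} if it has a \emph{CP factorization}, that is, $A=BB^T$ with $B$ entrywise nonnegative. The least possible number of columns of $B$ is the \emph{cp-rank} $\cpr A$, and a factorization that attains it is \emph{minimal}. The completely positive matrices of order $n$ form a closed convex cone $\cp_n$. This cone is central in copositive optimization, where the columns of a CP factorization of an optimal matrix encode solutions of the underlying nonconvex problem \cite{Burer}. For the general theory see \cite{BS}.

Two different CP factorizations of a matrix can be averaged, so the number of all its CP factorizations is one or infinite. The number of \emph{minimal} ones can be finite without being one. This paper is about the values it can take.

The number has been computed in a few cases. A matrix whose graph is a cycle of length at least four has one or two minimal CP factorizations \cite{ZL}. The same bound holds for unicyclic graphs with such a cycle \cite{DD}, and for the positive matrices orthogonal to the Horn matrix \cite{SBJS}. Shaked-Monderer \cite{SM} showed that an irreducible completely positive matrix with a triangle free graph has a unique minimal CP factorization exactly when its comparison matrix is singular. All these matrices lie on the boundary of $\cp_n$. She asked \cite[Question 3.1]{SM} whether a matrix in the interior can have a unique minimal CP factorization, or finitely many. Krone and Kubjas \cite{KK} studied local uniqueness when the cp-rank equals the rank, and numerical work of Pfeffer and Samper \cite{PS} points to a positive answer in order five. Direct sums of matrices with cyclic graphs have up to $2^{\lfloor n/4\rfloor}$ minimal CP factorizations. We know of no earlier estimate of the largest finite number, which we denote by $N(n)$.

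We show that
\[
3^{(1/6-o(1))n^3}\le N(n)\le 2^{(1/2+o(1))n^3},
\]
and that there are no gaps up to the same order in the exponent: for large $n$, every positive integer not exceeding $2^{(n/12)^3}$ is the number of minimal CP factorizations of a matrix in the interior of $\cp_n$. We do not determine the constant in the exponent of $N(n)$. We do determine it when the cliques are small. If the graph is required to have clique number at most $\omega$, where $3\le\omega\le n$, the natural logarithm of the largest finite number is
\[
\frac{(\omega-1)(\omega-2)}{2\omega}\,n^2\ln\frac n\omega+O(\omega n^2),
\]
and the first term dominates when $\omega=o(n)$.

The question about the interior has a general answer. For every $A\in\cp_n$ there is an interior matrix of order $n+O(\sqrt n)$ whose space of minimal CP factorizations is homeomorphic to that of $A$. We also show that these spaces realize every nonempty compact semialgebraic set up to homeomorphism. This is an analogue of Shitov's universality theorem for nonnegative matrix factorization \cite{Shitov}.

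Three ideas are borrowed. Faces of $\cp_n$ with finitely many extreme rays were used to produce large cp-ranks in \cite{BSU}, and recently in \cite{Lavi}; the ones we use come from the theorem of Motzkin and Straus \cite{MS}. The encoding of binary variables and linear constraints by a completely positive matrix is Burer's \cite{Burer}. The trace identity in Lemma \ref{lem:cone} is the one behind the uniqueness criterion of Huang, Sidiropoulos and Swami \cite{HSS}.

Section \ref{sec:notation} fixes notation and lists the results we quote. Section \ref{sec:initial} contains the upper bounds and a method for obtaining lower bounds, which is applied in Section \ref{sec:largest}. Section \ref{sec:interior} deals with the interior of the cone. In Section \ref{sec:prescribed} we construct matrices with a prescribed number, or a prescribed space, of minimal CP factorizations.

\section{Notation and terminology}\label{sec:notation}

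Vectors are written in bold. The standard basis vectors are $\vc e_i$, the all-ones vector is $\vc e$, $J=\vc e\vc e^T$, and $\vc 1_C$ is the indicator vector of a set $C$. Inequalities between matrices, or between a matrix and a scalar, are entrywise. The graph $G(A)$ of a symmetric matrix $A$ has an edge $\{i,j\}$ whenever $i\neq j$ and $a_{ij}\ne0$.

As in \cite{SM}, the columns of a CP factorization are nonzero, no two of them are proportional, and their order is ignored. The corresponding sum $A=\sum_i\vc b_i\vc b_i^T$ is a \emph{CP representation}. Each $\vc b_i$ lies in $\range A$, and its support is a clique of $G(A)$.

A \emph{minimal factor} of $A\in\cp_n$ is a nonnegative $n\times\cpr A$ matrix $B$ with $BB^T=A$. The minimal factors form a compact set. Its quotient by column permutations is $\Min(A)$, the \emph{space of minimal CP factorizations}, and $\cong$ denotes homeomorphism. Bordering $A$ by a zero row and column does not change $\Min(A)$. We let $N(n,\omega)$ be the largest finite value of $|\Min(A)|$ over all $A\in\cp_n$ whose graph has clique number at most $\omega$. Thus $N(n)=N(n,n)$.

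Besides Tur\'an's theorem, we use the following known results.
\begin{itemize}
\item[(F1)] If $B\ge0$ has a positive column and $BB^T$ is nonsingular, then $BB^T$ is in the interior of the completely positive cone \cite{DS,Dickinson}.
\item[(F2)] The real solution set of $k$ quadratic equations in $v$ unknowns has at most $3^v$ connected components \cite{Milnor}. It also has at most $(2v)^{O(k)}$ components \cite[Corollary 1.4]{GP}.
\item[(F3)] For every real matrix $R$ there is a constant $C$ such that, if $\eta\ge0$ and $R\vc u\ge-\eta$, then $\vc u$ is within distance $C\eta$ of the cone $\{\vc v\mid R\vc v\ge\vc 0\}$ \cite{Hoffman}.
\item[(F4)] Every compact semialgebraic set is homeomorphic to a finite simplicial complex \cite[Theorem 9.2.1]{BCR}.
\end{itemize}

\section{Initial results on the number of minimal CP factorizations}\label{sec:initial}

We start with the upper bounds. Throughout this section and the next,
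\[
\tau=\frac{\omega-1}{2\omega}\,n^2
\]
is Tur\'an's bound on the number of edges, and implied constants are absolute.

\begin{theorem}\label{thm:upper}
We have $\log_2N(n)\le n^3/2+O(n^2\log n)$. For $3\le\omega\le n$,
\[
\ln N(n,\omega)\le(\omega-2)\,\tau\ln\frac n\omega+O(\omega n^2).
\]
\end{theorem}

\begin{proof}
Let $\Min(A)$ be finite, let $G(A)$ have clique number at most $\omega$, and put $k=\cpr A$. Call the vertices and edges of $G(A)$ \emph{positions}. They include the locations of all the nonzero entries of $A$ on or above the diagonal.

Consider a minimal CP representation $A=\sum_{i=1}^k\vc b_i\vc b_i^T$. Its summands are linearly independent, since a dependence could be used to eliminate one of them. So the matrix that lists their entries at the positions has a nonzero $k\times k$ minor. A nonzero term of this minor assigns distinct positions to the $\vc b_i$, each position contained in the support of its vector. The supports are therefore described by a \emph{pattern}: a choice, for each position, of either nothing or a clique containing it, with $k$ cliques chosen in all.

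Fix a pattern. The factors with these supports are the positive solutions of at most $n^2$ quadratic equations in at most $\omega n^2$ unknowns. Each of them is a minimal factor, so they are finitely many. Since positivity is an open condition, each is an isolated point of the real solution set. By (F2), their number is at most $3^{\omega n^2}$, and also at most $2^{O(n^2\log n)}$.

It remains to count patterns. There are at most $2^n$ choices at each of at most $\binom{n+1}2$ positions, which gives the first bound. For the second, the vertices contribute a factor of at most $2^{n^2}$. There are at most $\tau$ edges, and the number of choices at an edge is at most
\[
1+\sum_{i=0}^{\omega-2}\binom ni\le 2\Big(\frac{3n}{\omega-2}\Big)^{\omega-2}\le2\Big(\frac{9n}\omega\Big)^{\omega-2}.\qedhere
\]
\end{proof}

For a graph $G$ with clique number $\omega$, let $\V(G)$ be the set of matrices $\vc 1_C\vc 1_C^T$, where $C$ runs over the cliques of size $\omega$. The next observation is the equality case of the Motzkin--Straus inequality.

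\begin{observation}\label{ob:MS}
If $A\in\cone\V(G)$ and $A=BB^T$ with $B\ge0$, then every column of $B$ is a multiple of $\vc 1_C$ for some clique $C$ of size $\omega$.
\end{observation}

\begin{proof}
Each column $\vc b$ is supported on a clique of $G$, so $(\vc e^T\vc b)^2\le\omega\,\vc b^T\vc b$ by the Cauchy--Schwarz inequality. The sum of these inequalities is $\vc e^TA\vc e\le\omega\trace A$, and this holds with equality on $\cone\V(G)$. Hence equality holds for each column.
\end{proof}

In these cones, counting minimal CP factorizations reduces to counting bases.

\begin{lemma}\label{lem:volume}
Let $G$ have $n$ vertices and clique number $\omega$. Let $d$ be the dimension of the span of $\V(G)$, and let $\beta$ be the number of subsets of $\V(G)$ that are bases of this span. Then $N(n,\omega)\ge\beta/\omega^{2d}$.
\end{lemma}

\begin{proof}
Choose $d$ matrix entries that form coordinates on the span. In these coordinates the members of $\V(G)$ are $0$--$1$ vectors with at most $\omega^2$ ones. Each basis, together with the origin, is the vertex set of a simplex with integer vertices, whose volume is at least $1/d!$. All $\beta$ simplices lie in $\{\vc y\ge\vc 0\mid\vc e^T\vc y\le\omega^2\}$, which has volume $\omega^{2d}/d!$. So the points that belong to at least $\beta/\omega^{2d}$ of the simplices form a set of positive measure.

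Choose such a point $A$ outside the span of every $d-1$ members of $\V(G)$. By Observation \ref{ob:MS}, $\cpr A=d$, and the minimal CP representations of $A$ correspond to the bases whose cone contains $A$. Their number is finite and at least $\beta/\omega^{2d}$.
\end{proof}

We shall also need a standard fact of Schwartz--Zippel type.

\begin{observation}\label{ob:SZ}
Let $f$ be a function on a product of sets of size at most $a$. Suppose that $f$ is a sum of functions of at most two coordinates each, and is not identically zero. Then $f$ is nonzero on at least a fraction $a^{-2}$ of the product.
\end{observation}

\begin{proof}
In each factor, use the indicators of all the elements but one as variables. The products of such variables from distinct factors, including the empty product, form a basis of the functions on the product. The expansion of $f$ has degree at most two. Choose a monomial of largest degree that occurs in it. Fixing the coordinates not involved in this monomial does not change its coefficient. So after any such fixing, $f$ is nonzero at one of the at most $a^2$ remaining points.
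\end{proof}

\section{The largest finite number of minimal CP factorizations}\label{sec:largest}

Tur\'an graphs show that the second bound of Theorem \ref{thm:upper} is tight.

\begin{theorem}\label{thm:turan}
Uniformly for $3\le\omega\le n$,
\[
\ln N(n,\omega)=\frac{(\omega-1)(\omega-2)}{2\omega}\,n^2\ln\frac n\omega+O(\omega n^2).
\]
\end{theorem}

\begin{proof}
Only the lower bound is left. Let $G$ be the complete $\omega$-partite graph whose part sizes $n_1,\dots,n_\omega$ are as equal as possible, and use the notation of Lemma \ref{lem:volume}. Put
\[
L=|\V(G)|=n_1\cdots n_\omega\ge\Big(\frac n{2\omega}\Big)^\omega .
\]
Distinguish one vertex in each part. For undistinguished vertices $p,q$ in different parts, take the $\omega$-clique made of $p$, $q$ and the distinguished vertices of the other parts. Among these cliques it is the only one that contains both $p$ and $q$. The corresponding matrices are therefore linearly independent, and
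\[
n^2\ge d\ge\sum_{i<j}(n_i-1)(n_j-1)\ge\tau-2\omega n .
\]

Permutations within the parts act linearly on the span and transitively on $\V(G)$. A uniformly random image of a fixed basis thus contains each member of $\V(G)$ with probability $d/L$. A subspace of dimension $i$ contains at most $i$ members of any basis. Taking expectations, it contains at most $iL/d$ members of $\V(G)$. Choosing the members of a basis one at a time now gives
\[
\beta\ge\frac1{d!}\prod_{i=0}^{d-1}L\Big(1-\frac id\Big)=\Big(\frac Ld\Big)^d .
\]
By Lemma \ref{lem:volume},
\[
\ln N(n,\omega)\ge d\ln\frac L{n^2\omega^2}\ge d\Big((\omega-2)\ln\frac n\omega-\omega\ln2-4\ln\omega\Big).
\]
Since $0\le(\omega-2)\ln(n/\omega)\le n$, the bounds on $d$ complete the proof.
\end{proof}

\begin{remark}{\rm
A single additional vertex in the cliques changes the picture of \cite{SM} considerably: for $K_4$-free graphs the largest finite number is already $n^{(1/3+o(1))n^2}$. In this case the CP representations of the matrix constructed above are the nonnegative three-way arrays with prescribed line sums. The minimal ones are the vertices of a planar transportation polytope; see \cite{DK} for these polytopes.}
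\end{remark}

Taking $\omega$ to be a small constant multiple of $n$ in Theorem \ref{thm:turan} shows that $\log N(n)$ has order $n^3$. However, the matrices in that proof have corank $\omega-1$, which reduces $d$ by a constant factor. A few additional vertices remove this loss.

\begin{theorem}\label{thm:cubic}
As $n\to\infty$, $\ 3^{(1/6-o(1))n^3}\le N(n)\le2^{(1/2+o(1))n^3}$.
\end{theorem}

\begin{proof}
The upper bound is in Theorem \ref{thm:upper}. For $s\ge2$, define a graph $H$ on $m=3s^2+2s$ vertices. It consists of $s^2$ disjoint triangles $\{a_{pq},b_{pq},c_{pq}\}$, $1\le p,q\le s$, two complete graphs on $\{u_1,\dots,u_s\}$ and $\{v_1,\dots,v_s\}$, and the edges $u_pa_{pq}$, $v_qb_{pq}$ and $v_qc_{pq}$.

An independent set that contains both $u_p$ and $v_q$ misses the triangle $(p,q)$. So the largest independent sets have size $s^2+1$, and are obtained as follows. Choose $\{u_p\}$, $\{v_q\}$ or $\{u_p,v_q\}$. Then choose one vertex not adjacent to this set from each triangle that has such a vertex. In at least $s^2-2s$ triangles all three vertices are available.

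The indicator vectors of these sets span $\R^m$. Indeed, let $f$ be a function on the vertices whose sum over each of them is zero. Varying the choice in one triangle shows that $f$ has a constant value $f_{pq}$ on the triangle $(p,q)$. Put $F=\sum f_{pq}$. The first two kinds of sets give $f(u_p)=f(v_q)=-F$, and the third then gives $f_{pq}=-F$. Hence $F=-s^2F$, and $f=0$.

Let $G$ be the complement of the disjoint union of $s$ copies of $H$. A largest clique of $G$ consists of a largest independent set in each copy. The number $d$ of Lemma \ref{lem:volume} is the dimension of the space of functions on these cliques given by quadratic forms in the indicator vector. In each copy there are $m-1$ linear forms that are linearly independent modulo the constant functions. The products of two such forms from different copies are linearly independent, so
\[
d\ge\binom s2(m-1)^2 .
\]

Every proper subspace of the span of $\V(G)$ is annihilated by a quadratic form that is nonzero at some largest clique. Keep the vertices of this clique that lie outside the triangles, and vary the others. We obtain a product of sets of size at most three, with at least $L=3^{s(s^2-2s)}$ elements. By Observation \ref{ob:SZ}, at least $L/9$ members of $\V(G)$ lie outside the subspace. Therefore $\beta\ge(L/9)^d/d!$.

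Given $n$, take the largest $s$ with $sm\le n$, and pad with zero rows and columns. Lemma \ref{lem:volume} gives $N(n)\ge(L/(9n^4))^d$. Here $\log_3L=(1/3-o(1))n$ and $d\ge(1/2-o(1))n^2$.
\end{proof}

\section{Matrices in the interior of the cone}\label{sec:interior}

The matrices constructed so far have zero entries, and our control over their factorizations came from these zeros. No such argument is available in the interior, where every matrix has infinitely many CP factorizations \cite{SM}. Nevertheless the minimal ones can be controlled.

\begin{theorem}\label{thm:interior}
Let $A\in\cp_n$, $n\ge6$, and let $n'\ge n+2\sqrt{n+4}+16$ be an integer. Then there is a matrix $\widetilde A$ in the interior of $\cp_{n'}$ with $\Min(\widetilde A)\cong\Min(A)$.
\end{theorem}

The proof has two stages. We first make $A$ nonsingular by adding columns that every factorization must use. We then add three rows and three columns. These columns can be replaced by a larger number of columns, one of them positive, which puts the matrix in the interior. But they cannot be changed at all in a minimal factorization.

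Given disjoint index sets $I_1,I_2,I_3$, write $h_j(\vc x)=\sum_{i\in I_j}x_i$. We call $\vc x$ \emph{balanced} if
\[
5h_j(\vc x)>h_1(\vc x)+h_2(\vc x)+h_3(\vc x),\qquad j=1,2,3 .
\]

\begin{lemma}\label{lem:nonsingular}
Let $A\in\cp_n$, and let $t$ be a positive integer with $t^2\ge n+3$. There are a nonsingular $A'\in\cp_{n+2t+12}$ and disjoint sets $I_1,I_2,I_3$ of indices greater than $n$, such that $\Min(A')\cong\Min(A)$ and all columns of all CP factorizations of $A'$ are balanced.
\end{lemma}

\begin{proof}
Let $E$ be the identity matrix of order $n$ with three rows $\vc e^T$ appended, and put $A_1=EAE^T$. The columns of a CP factorization of $A_1$ lie in $\range E$. So these factorizations are exactly the $EB$, where $BB^T$ is a CP factorization of $A$. Choose a set $S$ of indices with
\begin{equation}\label{eq:S}
\R^{n+3}=\range A_1\oplus\operatorname{span}\{\vc e_i\mid i\in S\}.
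\end{equation}

Take $2t+9$ new indices: the residues $1,\dots,9$ modulo $9$, and symbols $1_p$, $4_q$ for $1\le p,q\le t$. Write $1_0=1$ and $4_0=4$. Let $\mathcal C$ consist of the nine sets $\{a,a+1,a+2,a+3\}$ and the sets $\{1_p,2,3,4_q\}$, $0\le p,q\le t$. Let $G$ be the union of the complete graphs on these sets.

On the residues, $G$ is the complement of a $9$-cycle, which has nine largest cliques, of size four. For $p\ge1$, the neighbours of $1_p$ are $2$, $3$ and the pairwise nonadjacent vertices $4_q$. The same holds with $1$ and $4$ interchanged. Thus $\mathcal C$ is the set of largest cliques of $G$. Each member of $\mathcal C$ has an edge that lies in no other member, namely $\{a,a+3\}$ or $\{1_p,4_q\}$.

Assign to the indices $i\in S$ distinct cliques $C_i$ of the form $\{1_p,2,3,4_q\}$ with $p,q\ge1$. For $C\in\mathcal C$ define
\[
\vc z_C=\begin{pmatrix}\frac12\vc e_i\\ \vc 1_C\end{pmatrix}\ \text{ if }C=C_i,\qquad
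\vc z_C=\begin{pmatrix}\vc 0\\ \vc 1_C\end{pmatrix}\ \text{ otherwise},
\]
and put $A'=(A_1\oplus0)+\sum_{C\in\mathcal C}\vc z_C\vc z_C^T$.

The nine cyclic intervals span $\R^9$, because $1+x+x^2+x^3$ and $x^9-1$ have no common root. Together with the cliques that have $p=0$ or $q=0$, they span all the new coordinates. So $\range A'$ contains these coordinates, the vectors $\vc e_i$ for $i\in S$, and $\range A_1$. By \eqref{eq:S}, $A'$ is nonsingular.

Consider any CP factorization of $A'$. By Observation \ref{ob:MS}, the restriction of each column to the new indices is $\lambda\vc 1_C$, with $\lambda\ge0$ and $C\in\mathcal C$. If $\lambda>0$, say that the column has type $C$. The edge that lies only in $C$ shows that $\sum\lambda^2=1$ over the columns of type $C$.

Suppose that a column of type $C$ has a positive entry at an old index $i$. The zero entries in row $i$ of $A'$ force $i\in S$ and $C=C_i$. Hence the old part of a column of type $C$ is $\mu\vc e_i$ if $C=C_i$, and zero if $C$ was not assigned. Over the columns of type $C_i$ we have $\sum\lambda\mu=\frac12$. Therefore $\sum\mu^2\ge\frac14$, with equality only if $\mu=\lambda/2$ in all of them.

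It follows that the columns with no type factorize $A_1-D$, where $D$ is a nonnegative diagonal matrix supported on $S$, with $d_{ii}=\sum\mu^2-\frac14$. As $A_1-D$ is positive semidefinite, $\range D\subseteq\range A_1$, and $D=0$ by \eqref{eq:S}. So the columns of type $C$ are multiples of $\vc z_C$, and there is just one, equal to $\vc z_C$. Thus the CP factorizations of $A'$ are those of $A_1$ with the columns $\vc z_C$ added, and $\Min(A')\cong\Min(A)$.

Finally, let $I_j$ consist of $n+j$ and the new indices congruent to $j$ modulo $3$, where $1_p$ and $4_q$ count as $1$ and $4$. For a column that comes from $A_1$, the three values $h_j$ are equal and positive. For $\vc z_C$, each is at least $1$ and their sum is at most $9/2$.
\end{proof}

The second stage uses a polyhedral cone in $\R^3$ that contains only one orthonormal basis, in a stable way, and yet admits a decomposition of the identity involving an interior vector. Put
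\[
Z_0=J+2I_{3\times 3},\qquad\text{so that}\qquad Z_0^{-1}=\tfrac12\big(I_{3\times 3}-\tfrac15J\big).
\]

\begin{lemma}\label{lem:cone}
There is a nonnegative $6\times3$ matrix $R$ with no zero row such that the cone $\K=\{\vc u\mid R\vc u\ge\vc 0\}$ has the following properties.
\begin{enumerate}
\item[{\rm(a)}] The rows of $Z_0$, and the row vectors $\vc e^T$ and $(\vc e-\vc e_j)^T$, are nonnegative on $\K$.
\item[{\rm(b)}] There is a matrix $U$ with $UU^T=I$ whose columns lie in $\K$, one of them being a positive multiple of $\vc e$.
\item[{\rm(c)}] There is a constant $C$ such that, if $Q$ is orthogonal, $\eta\ge0$ and $RQ\ge-\eta$, then $\|Q-P\|\le C\eta$ for some permutation matrix $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le\theta\le\frac12$, let $\K_\theta$ be generated by $\vc e_1,\vc e_2,\vc e_3$ and
\[
\vc p_1=(-1,2,2)^T,\qquad\vc p_2=(2,-1,2)^T,\qquad\vc p_3=(3,6,-2-\theta)^T .
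\]
We shall take $\K=\K_\theta$ for a small $\theta>0$. The cone contains $\R^3_+$ and has at most six facets. The rows of $R$ are its inner facet normals, repeated if necessary. Property (a) is checked on the generators. The matrix
\[
(5+\theta)\vc p_1\vc p_1^T+(4+\tfrac\theta2)\vc p_2\vc p_2^T+\vc p_3\vc p_3^T+3\theta\,\vc e\vc e^T
\]
is diagonal. A small positive multiple of it can be completed to $I$ by adding positive multiples of the $\vc e_j\vc e_j^T$, which proves (b).

For (c), let $b(\vc u,\vc v)=(\vc e^T\vc u)(\vc e^T\vc v)-\vc u^T\vc v$ and $q(\vc u)=b(\vc u,\vc u)$. The columns $\vc q_j$ of any orthogonal matrix satisfy
\begin{equation}\label{eq:trace}
q(\vc q_1)+q(\vc q_2)+q(\vc q_3)=0 .
\end{equation}
For $\theta=0$, the form $q$ vanishes on the six generators, and $b$ is positive on every pair of distinct generators. So $q\ge0$ on $\K_0$, with equality only on the six rays. The only orthogonal triple of generators is $\vc e_1,\vc e_2,\vc e_3$. By \eqref{eq:trace}, every orthogonal matrix with columns in $\K_0$ is a permutation matrix.

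There are $c,r>0$, independent of $\theta$, such that
\begin{equation}\label{eq:local}
q(\vc u)\ge c\,\dist(\vc u,\R\vc e_j)\qquad\text{if }\vc u\in\K_\theta\text{ and }\|\vc u-\vc e_j\|\le r .
\end{equation}
To see this, write $\vc u=\lambda\vc e_j+\vc w$, where $\vc w$ is a nonnegative combination of the other five generators. The form $b(\vc e_j,\cdot)$ vanishes at $\vc e_j$ and is at least $\frac12$ on these five. Hence $b(\vc e_j,\vc u)=b(\vc e_j,\vc w)\ge c\|\vc w\|$ for some $c>0$. If $\vc u$ is near $\vc e_j$, it follows that $\vc w$ is small and $\lambda$ is near $1$. Then $q(\vc u)=2\lambda b(\vc e_j,\vc w)+q(\vc w)\ge c\|\vc w\|$.

By compactness we can fix $\theta>0$ so that every orthogonal matrix with columns in $\K_\theta$ is, column by column, within $r/4$ of a permutation matrix. It suffices to prove (c) for small $\eta$. By compactness again, if $RQ\ge-\eta$ with $\eta$ small, we may order the columns of $Q$ so that $\|\vc q_j-\vc e_j\|\le r/2$. By (F3) there are $\vc u_j\in\K$ with $\vc u_j-\vc q_j=O(\eta)$. Then $\sum_jq(\vc u_j)=O(\eta)$ by \eqref{eq:trace}, and \eqref{eq:local} gives $\dist(\vc q_j,\R\vc e_j)=O(\eta)$. Since $\vc q_j$ is a unit vector near $\vc e_j$, we get $\vc q_j-\vc e_j=O(\eta)$.
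\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interior}]
Border $A$ by one zero row and column if necessary, so that its order is $n'-2t-15$ for an integer $t$. The assumption on $n'$ gives $t^2\ge n+4$. So Lemma \ref{lem:nonsingular} applies, and yields a matrix $A'$ of order $n'-3$. Put $k=\cpr A'$.

Let $H$ be the matrix with rows $\vc 1_{I_1}^T,\vc 1_{I_2}^T,\vc 1_{I_3}^T$. A vector $\vc x$ is balanced exactly when $Z_0^{-1}H\vc x>\vc 0$. By compactness there is $c>0$ such that
\begin{equation}\label{eq:balanced}
Z_0^{-1}HX\ge2c\qquad\text{for every minimal factor $X$ of $A'$.}
\end{equation}

Let $0<\delta,\varepsilon\le1$. Define an $(n'-3)\times3$ matrix $Y_0$ as follows. Its first six rows form $R$, its rows indexed by $I_j$ equal $\delta(\vc e-\vc e_j)^T$, and its other rows equal $\vc e^T$. Note that $HY_0$ has a zero diagonal and entries of size $O(\delta)$. Put
\[
T=\begin{pmatrix}\varepsilon Y_0\\Z_0\end{pmatrix},\qquad\widetilde A=(A'\oplus0)+TT^T .
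\]
This matrix is nonsingular, because $A'$ and $Z_0$ are. By Lemma \ref{lem:cone}(a) and (b), $TT^T=(TU)(TU)^T$, where $TU$ is nonnegative and has a positive column. By (F1), $\widetilde A$ is in the interior of $\cp_{n'}$.

We claim that if $\delta$ is small, and then $\varepsilon$ is small, every nonnegative $n'\times(k+3)$ matrix $B$ with $BB^T=\widetilde A$ equals
\begin{equation}\label{eq:form}
\begin{pmatrix}X&\varepsilon Y_0\\0&Z_0\end{pmatrix},\qquad X\text{ a minimal factor of }A',
\end{equation}
up to the order of its columns. Zero columns are allowed in $B$. The claim therefore implies that $\cpr\widetilde A=k+3$ and $\Min(\widetilde A)\cong\Min(A')$, and so proves the theorem.

Fix $\delta$, and suppose that the claim fails for a sequence of matrices $B$ with $\varepsilon\to0$. Passing to a subsequence, they converge to a nonnegative factor of $A'\oplus Z_0Z_0^T$. No column of this limit meets both diagonal blocks, and the blocks need $k$ and $3$ columns respectively. After reordering the columns,
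\[
B=\begin{pmatrix}X&Y\\W&Z\end{pmatrix},
\]
where $X$ tends to a minimal factor of $A'$ and $W\to0$. Let $w$ be the sum of the entries of $W$. We consider only terms far enough along the sequence, and the implied constants below do not depend on $\delta$ or $\varepsilon$. By \eqref{eq:balanced}, $Z_0^{-1}HX\ge c$, and hence also $HX\ge c$.

Put $V=Z_0^{-1}W$ and $Q=Z_0^{-1}Z$. The last three columns of the equation $BB^T=\widetilde A$ say that
\begin{equation}\label{eq:blocks}
VV^T+QQ^T=I,\qquad XV^T+YQ^T=\varepsilon Y_0 .
\end{equation}
By the first equation, $Q=(I-VV^T)^{1/2}\widehat Q$ with $\widehat Q$ orthogonal. Thus both $Q$ and $Q^{-T}$ equal $\widehat Q+O(w^2)$. In particular, the columns of $Z$ have norm at least $1$. The second equation gives
\[
HXW^T+HYZ^T=\varepsilon HY_0Z_0^T=O(\varepsilon\delta).
\]
All the matrices on the left are nonnegative, so
\begin{equation}\label{eq:small}
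HY=O(\varepsilon\delta).
\end{equation}

Next, $(\varepsilon Y_0-XV^T)Q^{-T}=Y\ge0$. The first six rows of this inequality give $R\widehat Q\ge-O(w/\varepsilon)$. By Lemma \ref{lem:cone}(c), after reordering the last three columns of $B$,
\begin{equation}\label{eq:Q}
Q=I+O(w/\varepsilon).
\end{equation}

Now multiply the second equation of \eqref{eq:blocks} by $H$ and take traces. Since $HY_0$ has a zero diagonal and $Z_0$ is symmetric,
\[
0=\trace(Z_0^{-1}HXW^T)+\trace(HY)+\trace\big(HY(Q-I)^T\big).
\]
The first term is at least $cw$ and the second is nonnegative. The third is $O(\delta w)$, by \eqref{eq:small} and \eqref{eq:Q}. If $\delta$ was chosen small enough, this forces $w=0$. Then $Q=I$ by \eqref{eq:Q}, $Y=\varepsilon Y_0$ by \eqref{eq:blocks}, and consequently $XX^T=A'$. So $B$ has the form \eqref{eq:form}, a contradiction.
\end{proof}

Applying the theorem to a rank one matrix of order six, and to the matrices of Theorem \ref{thm:cubic}, we get the following answer to \cite[Question 3.1]{SM}. We have not tried to optimize the number $29$.

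\begin{corollary}\label{cor:interior}
For every $n\ge29$, the interior of $\cp_n$ contains a matrix with a unique minimal CP factorization. The bounds of Theorem \ref{thm:cubic} remain valid if $N(n)$ is defined using interior matrices only.
\end{corollary}

\section{Matrices with prescribed minimal CP factorizations}\label{sec:prescribed}

The averaging argument of Lemma \ref{lem:volume} gives no control over the exact number of factorizations. For that we need a way to impose a few chosen equations on the columns, while disregarding all the other entries of the matrix. We do so by adding columns of large weight that absorb those entries.

Let $\X$ be the set of points $\vc z=(\vc x,\vc y)\in\{0,1\}^m\times[0,1]^l$ that satisfy $r$ given affine inequalities $f_1(\vc z)\ge0,\dots,f_r(\vc z)\ge0$. Here $m\ge1$ and $l\ge0$. By a \emph{quadratic} we mean a polynomial in $\vc z$ of degree at most two. A \emph{weighting} of a set is a nonnegative function $\mu$ on it with finite support, and we write $\mu[q]=\sum_{\vc z}\mu(\vc z)q(\vc z)$.

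\begin{lemma}\label{lem:absorb}
Let $\X$ be the disjoint union of a finite set $\X_0$ and a set $\X_1$, and let $\mathcal R$ be the space of quadratics that vanish on $\X_0$. Assume that
\begin{enumerate}
\item[{\rm(a)}] every function on $\X_0$ is the restriction of a quadratic;
\item[{\rm(b)}] some member of $\mathcal R$ equals $1$ on $\X_1$.
\end{enumerate}
Fix a weighting $\mu_1$ of $\X_1$, and call a weighting $\nu_1$ of $\X_1$ admissible if $\nu_1[q]=\mu_1[q]$ for all $q\in\mathcal R$. Then there is $A\in\cp_{2(m+l)+r}$ whose CP representations are in bijection with the admissible weightings. The representation corresponding to $\nu_1$ has $|\X_0|+|\supp\nu_1|$ summands, which depend continuously on the points and weights of $\nu_1$.
\end{lemma}

\begin{proof}
Let $\phi(\vc z)=(\vc z,\ \vc e-\vc z,\ f_1(\vc z),\dots,f_r(\vc z))$, written as a column. Then $\phi(\vc z)=\Phi(1,\vc z)$ for an injective linear map $\Phi$. For a weighting $\mu$ of $\X$, put
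\[
A(\mu)=\sum_{\vc z}\mu(\vc z)\,\phi(\vc z)\phi(\vc z)^T .
\]
A column of a CP factorization of $A(\mu)$ lies in the range of $\Phi$, so it equals $\Phi(h,\vc v)$ for some $h$ and $\vc v$. It is nonnegative and nonzero, so $\vc 0\le\vc v\le h\vc e$ and $h>0$. Hence it is $h\phi(\vc z)$, where $\vc z=\vc v/h$ lies in the unit cube and satisfies the $r$ inequalities. The entry of $A(\mu)$ corresponding to the coordinates $x_i$ and $1-x_i$ is zero, so $x_i\in\{0,1\}$. Thus $\vc z\in\X$.

Different points $\vc z$ give nonproportional vectors $\phi(\vc z)$, and $\Phi$ is injective. So the CP representations of $A(\mu)$ correspond to the weightings $\nu$ of $\X$ with $\nu[q]=\mu[q]$ for every quadratic $q$.

Let $\mu$ equal $\mu_1$ on $\X_1$ and a constant $L$ on $\X_0$, and put $A=A(\mu)$. For $\vc w\in\X_0$, choose by (a) a quadratic $q_{\vc w}$ that is $1$ at $\vc w$ and $0$ on the rest of $\X_0$. These and $\mathcal R$ span all the quadratics. So $\nu$ gives a representation of $A$ if and only if its restriction $\nu_1$ to $\X_1$ is admissible and
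\[
\nu(\vc w)=L+\mu_1[q_{\vc w}]-\nu_1[q_{\vc w}],\qquad\vc w\in\X_0 .
\]
By (b), all admissible weightings have the same total weight, and each $q_{\vc w}$ is bounded on the cube. For large $L$, the right-hand sides are therefore positive for every admissible $\nu_1$.
\end{proof}

We now show that all numbers up to $2^{cn^3}$ occur. The $\Theta(n^3)$ binary digits of the desired number are stored in the coefficients of only $O(n)$ inequalities.

\begin{theorem}\label{thm:all}
For all sufficiently large $n$ and every integer $K$ with $1\le K\le2^{(n/12)^3}$, there is a matrix in the interior of $\cp_n$ with exactly $K$ minimal CP factorizations.
\end{theorem}

\begin{proof}
Let $s=\lfloor n/12\rfloor+1$, $T=s^2$ and $D=2^s$. Since $K<D^T$, we can write
\[
K=\sum_{t=1}^Td_tD^{T-t},\qquad0\le d_t<D .
\]
Form a bipartite multigraph with left vertices $1,\dots,T$ and right vertices $1,\dots,T$. The left vertex $t$ is joined
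\begin{enumerate}
\item to the right vertex $t$ by one edge, if $t<T$;
\item to the right vertex $t-1$ by $D$ parallel edges, if $t>1$;
\item to the right vertex $T$ by $d_t$ parallel edges.
\end{enumerate}
Suppose that a perfect matching joins the right vertex $T$ to the left vertex $t$. Then the left vertices before $t$ must use edges of the first kind, and those after $t$ must use edges of the second kind. There are $d_tD^{T-t}$ such matchings, and so there are $K$ perfect matchings in all.

We apply Lemma \ref{lem:absorb} with $l=0$ and $m=5s+6$. The binary variables are
\[
\vc x=(\vc c,\vc g,\vc a,\vc b,\vc a',\vc b',\vc u),\qquad\vc c,\vc g\in\{0,1\}^3,\quad\vc a,\vc b,\vc a',\vc b',\vc u\in\{0,1\}^s .
\]
An edge is encoded as follows. We set $\vc c=\vc e$, and $\vc g=\vc e_j$ if the edge is of the $j$-th kind. If its left end is $(i-1)s+j$ with $1\le i,j\le s$, we set $(\vc a,\vc b)=(\vc e_i,\vc e_j)$. The pair $(\vc a',\vc b')$ encodes the right end in the same way. Parallel edges of the same kind are numbered from $0$, and $\vc u$ is the binary expansion of the number of the edge. The two ends and this number are the linear functions
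\[
\lambda=\sum_i(i-1)s\,a_i+\sum_jj\,b_j,\qquad\rho=\sum_i(i-1)s\,a'_i+\sum_jj\,b'_j,\qquad\sigma=\sum_i2^{i-1}u_i .
\]
A binary vector with $\vc c=\vc e$ encodes an edge exactly when each of $\vc g,\vc a,\vc b,\vc a',\vc b'$ has coordinate sum $1$ and
\begin{align*}
g_1=1&\ \Rightarrow\ \rho=\lambda\le T-1\ \text{ and }\ \sigma\le0,\\
g_2=1&\ \Rightarrow\ \rho=\lambda-1,\\
g_3=1&\ \Rightarrow\ \rho=T,\\
g_3=b_j=1&\ \Rightarrow\ \sigma\le\sum_id_{(i-1)s+j}\,a_i-1,\qquad j=1,\dots,s .
\end{align*}
We impose all these conditions only when $\vc c=\vc e$. An inequality $f\ge0$ that is required only when certain variables all equal $1$ is equivalent to $f+M\sum(1-x_i)\ge0$, where the sum is over those variables and $M$ is large. So this takes $s+O(1)$ affine inequalities. We add five more:
\[
\vc e^T\vc x\le2+mc_j\quad(j=1,2,3),\qquad
3\vc e^T(\vc a+\vc b)\le3+\vc e^T\vc c,\qquad3\vc e^T(\vc a'+\vc b')\le3+\vc e^T\vc c .
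\]

The solutions with $\vc c=\vc e$ are the edges, and they form $\X_1$. The other solutions form $\X_0$. They are the vectors with at most two ones, except those with two ones in $(\vc a,\vc b)$ or two ones in $(\vc a',\vc b')$.

The set $\X_0$ is closed under replacing a one by a zero. Hence the squarefree monomials indexed by the supports of its members restrict to a basis of the functions on $\X_0$, the evaluation matrix being triangular. This gives (a). It also shows that $\mathcal R$ is spanned by the polynomials $x_i^2-x_i$ and by the remaining squarefree monomials of degree two. These are the products of two distinct variables from $(\vc a,\vc b)$, or from $(\vc a',\vc b')$. On $\X_1$, the product $a_ib_j$ is the indicator of the edges at a left vertex, $a'_ib'_j$ is the indicator of the edges at a right vertex, and the other spanning polynomials vanish. The sum $\sum_{i,j}a_ib_j$ gives (b).

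Let $\mu_1$ be the indicator of a perfect matching. A weighting of the edges is then admissible if and only if the total weight at each vertex is $1$. Its support has at least $T$ edges, with equality exactly when it is the indicator of a perfect matching. So the matrix of Lemma \ref{lem:absorb} has exactly $K$ minimal CP factorizations. Its order is $11s+O(1)=11n/12+O(1)$. For large $n$, Theorem \ref{thm:interior} transfers it to the interior of $\cp_n$.
\end{proof}

The same lemma describes what can happen when there are infinitely many minimal CP factorizations.

\begin{theorem}\label{thm:universal}
For every nonempty compact semialgebraic set $\Sigma$ there are an integer $n$ and a matrix $A$ in the interior of $\cp_n$ with $\Min(A)\cong\Sigma$.
\end{theorem}

\begin{proof}
By (F4) and a barycentric subdivision, we may assume that $\Sigma$ is the clique complex of a graph on $\{1,\dots,l\}$:
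\[
\Sigma=\{\vc y\ge\vc 0\mid\vc e^T\vc y=1,\ y_py_q=0\text{ for all distinct nonadjacent }p,q\}.
\]
Choose $m$ so that $2^{m-4}$ exceeds the dimension of the space of quadratics in $m+l$ variables, and let
\[
\mathcal W=\{\vc x\in\{0,1\}^m\mid x_1x_2=0\}\times\Sigma .
\]
We call $\vc x$ the label of $(\vc x,\vc y)$. Suppose that a quadratic does not vanish identically on $\mathcal W$. Fix suitable values of $x_1$, $x_2$ and $\vc y$, and apply Observation \ref{ob:SZ} to the other variables. It shows that the quadratic is nonzero at points of $\mathcal W$ with at least $2^{m-4}$ different labels.

Build $\X_0\subseteq\mathcal W$ one point at a time. As long as some quadratic vanishes on the chosen points but not on $\mathcal W$, add a point with a new label at which it is nonzero. Each point imposes an independent linear condition on the quadratics, so the process stops before the labels run out. At the end, (a) holds and $\mathcal R$ is the space of quadratics that vanish on $\mathcal W$. Put
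\[
\X_1=\{(\vc e,\vc y)\mid\vc y\ge\vc 0,\ \vc e^T\vc y=1\}.
\]
Then $x_1x_2\in\mathcal R$ gives (b).

The set $\X_0\cup\X_1$ is defined by affine inequalities. Indeed, the Hamming distance $\Delta_{\vc a}(\vc x)$ from a fixed label $\vc a$ is an affine function of $\vc x$. We require $\vc e^T\vc y=1$. For each $(\vc a,\vc y')\in\X_0$ we require $|y_p-y'_p|\le\Delta_{\vc a}(\vc x)$ for all $p$. For every other label $\vc a\ne\vc e$ we require $\Delta_{\vc a}(\vc x)\ge1$.

Let $\mu_1$ be a unit weight at a point of $\{\vc e\}\times\Sigma$. Every admissible weighting has total weight $1$. It is supported on $\{\vc e\}\times\Sigma$, because $y_py_q\in\mathcal R$ for distinct nonadjacent $p,q$. Conversely, let $f\in\mathcal R$ and $\vc y\in\Sigma$. On $\{0,1\}^m$, the function $f(\cdot,\vc y)$ is multilinear of degree at most two, and vanishes when $x_1=0$ or $x_2=0$. So it equals $\kappa x_1x_2$, where $\kappa$ is the coefficient of $x_1x_2$ in $f$. Thus $f$ is constant on $\{\vc e\}\times\Sigma$, and a unit weight at any point of this set is admissible.

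These unit weights are therefore the admissible weightings of smallest support. Lemma \ref{lem:absorb} gives a matrix $A$ and a continuous bijection from $\Sigma$ to $\Min(A)$. It is a homeomorphism, since $\Sigma$ is compact and $\Min(A)$ is Hausdorff. Theorem \ref{thm:interior} completes the proof.
\end{proof}

Theorem \ref{thm:cubic} places $n^{-3}\log_2N(n)$ between $0.264$ and $0.5+o(1)$ for large $n$. We end with the problem of closing this gap.

\begin{question}
Does $n^{-3}\log_2N(n)$ converge, and if so, to what limit?
\end{question}

\end{document}
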